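\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=0.75in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem*{proposition*}{Proposition}
\newtheorem*{definition*}{Definition}

\def\Pb{\mathbf{P}}
\def\Ex{\mathbf{E}}
\def\d{{\rm d}}
\def\F{{\mathcal F}}
\def\B{{\mathcal B}}
\def\R{{\mathbb R}}
\def\1{{\mathbf 1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dv}{div}

\begin{document}

\title{\bf Second Order Efficiency with Exact Domination\\ for a Poisson Process}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The mean function of a periodic Poisson process is estimated from $n$ periods under the mean integrated squared error (MISE). Smoothing improves the empirical mean function in the second order on a smoothness class, but it can do harm outside the class. We show that the harm can be removed for arbitrary estimators, and we find the price of removing it. Given any countable family of estimators, we construct one estimator whose MISE does not exceed that of the empirical mean function for any $n$ and any mean function. It retains every improvement that a member of the family achieves uniformly on small $C^r$ neighbourhoods, up to $n^{-1-2/(2r+1)}$ times a power of $\ln n$. This holds for all $r\ge 1/2$ at once, and the exponent is optimal. In particular, a single dominating estimator attains the second order Pinsker constant on all Sobolev classes of integer order. A corresponding result holds for H\"older and Besov classes.
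\end{abstract}

\textbf{MSC2020 numbers:} 62G05, 62M05, 62C20

\textbf{Keywords:} Poisson process, second order efficiency, domination, oracle inequality.

\section{Introduction}

The empirical mean function of a periodic Poisson process is asymptotically efficient (Kutoyants \cite{K}), and so are many of its smoothed versions. Second order theory chooses among them by the next term of the maximal risk on a smoothness class. It goes back to Golubev and Levit \cite{GL,GL2}, who applied the method of Pinsker \cite{P} to distribution functions. It was carried over to partial linear models by Golubev and H\"ardle \cite{GH}, to ergodic diffusions by Dalalyan and Kutoyants \cite{DK}, and to the Poisson mean function by Gasparyan \cite{G} (see also \cite{GK}). The paper \cite{G} is our starting point.

These results leave a reason to keep the empirical estimator. They promise a small gain, for large samples, if the unknown function is smooth. Otherwise a smoothed estimator may be much worse. For distribution functions some loss is unavoidable, because the empirical distribution function is admissible for the MISE in the class of all distributions (Cohen and Kuo \cite{CK}).

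We prove that for a Poisson process second order efficiency is compatible with being \emph{never} worse than the empirical mean function. Moreover, this does not depend on ellipsoids or on linear smoothing. Any estimator can be replaced by one that dominates the empirical mean function exactly and keeps its locally uniform gain. The price is, up to logarithms, the variance of a single Fourier coefficient, and it cannot be reduced.

The closest earlier results are the following. Peng \cite{Pe} improved the usual estimator of three or more Poisson means, and Lemma~\ref{L1} below is an adaptation of his construction. Stein type estimators of the intensity parameter of a Poisson process were studied in \cite{PR}. In Gaussian models, domination is combined with other good properties by particular shrinkage rules, such as the blockwise James--Stein estimator (see \cite{T}, and \cite{D} for its use in a second order problem) and the multiple shrinkage estimators of George \cite{Ge}. Trippe, Deshpande and Broderick \cite{TDB} leave a default estimator only when a confidence bound for the difference of losses is positive. We use a similar idea at high frequencies. Their guarantee concerns the probability of a larger loss and does not give domination in risk. We also use validation by Poisson thinning (see, e.g., \cite{BGR}) and integration by parts in the natural parameter (as in \cite{BH}). Here the latter is applied to a random perturbation created by the statistician. This gives an unbiased risk estimate, in the sense of Stein \cite{S}, which is accurate enough at low frequencies to reach the optimal price.

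\section{Auxiliary Results}

We take the period equal to $1$. The observations are $n$ independent Poisson processes $X_1,\dots,X_n$ on $[0,1]$. Their mean function $\Lambda$ is an arbitrary finite, non-decreasing, right-continuous function with $\Lambda(0)=0$. An absolutely continuous $\Lambda$ is identified with its intensity $\lambda$. The norm and the scalar product are those of $L_2[0,1]$. The empirical mean function $\hat\Lambda_n=n^{-1}\sum_jX_j$ has MISE $n^{-1}\int_0^1\Lambda(t)\d t$. The \emph{gain} of an estimator $\bar\Lambda_n$ and the \emph{minimax gain} on a class $\F$ are
$$
\Delta_n(\bar\Lambda_n,\Lambda)=\Ex_\Lambda\|\hat\Lambda_n-\Lambda\|^2-\Ex_\Lambda\|\bar\Lambda_n-\Lambda\|^2,\qquad
\Gamma_n(\F)=\sup_{\bar\Lambda_n}\inf_{\Lambda\in\F}\Delta_n(\bar\Lambda_n,\Lambda).
$$

\begin{definition*}
An estimator $\Lambda_n^*$ is called dominating if $\Delta_n(\Lambda_n^*,\Lambda)\ge0$ for every mean function $\Lambda$. It is called second order efficient on $\F$ if $\inf_{\F}\Delta_n(\Lambda_n^*,\cdot)/\Gamma_n(\F)\to1$.
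\end{definition*}

Let $\xi$ be the point measure of all events of $X_1,\dots,X_n$. It is a sufficient statistic, and it is a Poisson measure on $(0,1]$ with mean $\mu=n\,\d\Lambda$. Total masses are denoted by $|\xi|$ and $|\mu|$. Put
$$
f_x=\1_{[x,1]},\qquad Z=\int f_x\,(\xi-\mu)(\d x)=n(\hat\Lambda_n-\Lambda).
$$
A \emph{correction} is a bounded measurable function $v=v(\xi)$ with values in $L_2[0,1]$. For a fixed $z\in L_2[0,1]$ let
$$
G_z(v,\mu)=\Ex\big(\|Z+z\|^2-\|Z+z+v\|^2\big)=-\Ex\big(\|v\|^2+2\ip{Z+z}{v}\big),\qquad G=G_0 .
$$
The estimator $\hat\Lambda_n+v/n$ has gain $n^{-2}G(v,\mu)$. We use the following facts; see \cite{LP} for the thinning theorem and the Mecke formula.

\begin{itemize}
\item[(A)] $G_z$ is concave in $v$. Hence a correction may use external randomization, which can afterwards be averaged out without decreasing $G_z$. For an orthogonal projection $P$ we have $G_z(v,\mu)=G_z(Pv,\mu)+G_z(v-Pv,\mu)$. Also $G(v,\mu)\le\Ex\|Z\|^2\le|\mu|$.

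\item[(B)] Let $\xi'$ be obtained by keeping each point $x$ of $\xi$ independently with probability $p(x)$. Then $\xi'$ is Poisson with mean $p\mu$ and is independent of $\xi-\xi'$. Therefore the value of $G_z$ at $\mu$ for the randomized correction $v(\xi')$ is $G_z(v,p\mu)$.

\item[(C)] (Mecke formula.) For a bounded real function $F$, counting points with multiplicity,
$$\Ex\,F(\xi)Z=\Ex\sum_{x\in\xi}\big(F(\xi)-F(\xi-\delta_x)\big)f_x .$$

\item[(D)] (Van Trees inequality \cite{GiL}.) Let $u$ have finitely many independent coordinates with smooth compactly supported densities of Fisher informations $I_l$. Let $\lambda_u>0$ and $\vartheta(u)\in\R$ be smooth. Then for any estimator $\bar\vartheta$ and any $l$, with expectations including the prior,
$$\Ex(\bar\vartheta-\vartheta(u))^2\ge\frac{(\Ex\,\partial_l\vartheta)^2}{n\,\Ex\int(\partial_l\lambda_u)^2/\lambda_u+I_l}.$$
\end{itemize}

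We also need the two orthonormal bases
$$
e_l(t)=\sqrt2\sin\omega_lt,\qquad \psi_l(t)=\sqrt2\cos\omega_lt,\qquad \omega_l=\pi(l-\tfrac12),\quad l\ge1,
$$
which are related by $\ip{f_x}{e_l}=\psi_l(x)/\omega_l$.

\section{Main Results}

As usual in efficiency theory, gains are compared locally uniformly, in order to exclude superefficiency. Let $\|\cdot\|_{C^r}$ be the H\"older norm on $[0,1]$; for integer $r$ it is the sum of the uniform norms of the derivatives up to order $r$. For $r\ge1/2$ define the shrinking neighbourhoods and the rate
$$
V_n^r(\lambda)=\Big\{\lambda e^{w}:\ \|w\|_{C^r}\le\frac1{\ln n}\Big\},\qquad \varepsilon_n(r)=n^{-1-\frac2{2r+1}}.
$$
No smoothness of $\lambda$ itself is assumed. With $N=n^{1/(2r+1)}$, the rate $\varepsilon_n(r)=1/(nN^2)$ is the order of the variance of the $N$th Fourier coefficient of $\hat\Lambda_n$. The usual second order gain for intensities of smoothness $r$ is $N$ times larger.

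We begin with a lower bound for the price of domination.

\begin{proposition*}
For each $r\ge1/2$ there are estimators $\bar\Lambda_n$ and a constant $c>0$ such that, for all large $n$, every dominating estimator $\Lambda_n^*$ satisfies
$$
\Delta_n(\Lambda_n^*,\lambda)\le\inf_{\lambda'\in V_n^r(\lambda)}\Delta_n(\bar\Lambda_n,\lambda')-c\,\varepsilon_n(r)
$$
for some intensity $0\le\lambda\le2$.
\end{proposition*}

The main theorem shows that, up to a logarithmic factor, the price is never higher.

\begin{theorem}\label{T1}
Let $(\bar\Lambda_n^{(i)})_{n\ge1}$, $i=1,2,\dots$, be arbitrary sequences of estimators. There are estimators $\Lambda_n^*$ with the following properties.
\begin{itemize}
\item[(i)] $\Delta_n(\Lambda_n^*,\Lambda)\ge0$ for every $n\ge1$ and every mean function $\Lambda$. The inequality is strict if $\Lambda$ is continuous and not identically zero.
\item[(ii)] For every $i$, every $r\ge1/2$ and every $L>0$ there are $C$ and $n_1$ such that, for $n\ge n_1$ and all intensities $0\le\lambda\le L$,
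\begin{equation}\label{main}
\Delta_n(\Lambda_n^*,\lambda)\ge\inf_{\lambda'\in V_n^r(\lambda)}\Delta_n(\bar\Lambda_n^{(i)},\lambda')-C\,\varepsilon_n(r)(\ln n)^{14}.
\end{equation}
\end{itemize}
\end{theorem}

The construction only evaluates the given estimators on thinned data. We have not tried to optimize the constants or the power of the logarithm. Projecting $\Lambda_n^*$ on the cone of non-negative non-decreasing functions preserves both properties.

We now apply this to second order efficiency. For an integer $m\ge2$, $R>0$ and $L>S>0$ put
$$
\F_m(R,S,L)=\Big\{\lambda:\ 0\le\lambda\le L,\ \ \Lambda(1)\ge S,\ \ \int_0^1[\Lambda^{(m)}(t)]^2\d t\le R\Big\},
$$
where $\Lambda^{(m-1)}$ is absolutely continuous. Let $\F_m^{per}(R,S,L)$ be the subclass in which $\lambda^{(j)}(0)=\lambda^{(j)}(1)$ for $j\le m-2$. The constant of \cite{G} is
$$
\Pi_m(R,S)=(2m-1)R\left(\frac{S}{\pi R}\,\frac{m}{(2m-1)(m-1)}\right)^{\frac{2m}{2m-1}}.
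$$
Fix also a countable collection of Besov spaces $\B=B^\beta_{p,q}[0,1]$, with $1\le p,q\le\infty$ and $\beta>1/p$, each with any of its equivalent norms. The choice $p=q=\infty$ gives the H\"older--Zygmund spaces. Write $\B(R,S)=\{\lambda\ge0:\|\lambda\|_\B\le R,\ \Lambda(1)\ge S\}$.

\begin{theorem}\label{T2}
There is one sequence of estimators $\Lambda_n^*$ which has property (i) of Theorem~\ref{T1} and satisfies the following.
\begin{itemize}
\item[(i)] For all $m,R,S,L$, and for both $\F=\F_m(R,S,L)$ and $\F=\F_m^{per}(R,S,L)$,
$$
\lim_{n\to\infty}n^{\frac{2m}{2m-1}}\inf_{\lambda\in\F}\Delta_n(\Lambda_n^*,\lambda)=\lim_{n\to\infty}n^{\frac{2m}{2m-1}}\,\Gamma_n(\F)=\Pi_m(R,S).
$$
\item[(ii)] For every $\B$ in the collection, every non-empty class $\B(R,S)$, and all $R'>R$, $0<S'<S$,
$$
\varliminf_{n\to\infty}\ \frac{\inf_{\lambda\in\B(R,S)}\Delta_n(\Lambda_n^*,\lambda)}{\Gamma_n(\B(R',S'))}\ge1 .
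$$
\end{itemize}
\end{theorem}

In part (ii) the comparison class is larger by an arbitrarily small amount, and no formula for the minimax gain is needed. In \cite{G} the class is defined by $\Lambda(1)=S$. We let the total mass vary because, if it were known, the estimator $\hat\Lambda_n(t)-\epsilon t(\hat\Lambda_n(1)-S)$ with a small $\epsilon>0$ would have a gain of order $1/n$. For this reason both bounds in (i) are proved below.

\section{The Proofs}

Throughout, $\ell=\ln n$ and $\eta=\ell^{-4}$. Lemma~\ref{L1} gives a very small gain which is never negative. Lemma~\ref{L2} moves from one correction towards another, with a possible loss which is smaller still. In Section~\ref{S43} the first is used to pay for the second. In Sections~\ref{S41}--\ref{S43}, constants without subscripts are absolute.

\subsection{A small gain for all mean functions}\label{S41}

Divide $(0,1]$ into $2^j$ equal half-open cells. A \emph{triple of level $j$} consists of three distinct cells, no two of which are adjacent and none of which is the last one. Let $\Omega_j$ be the set of configurations having a point in each cell of some triple of level $j$.

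\begin{lemma}\label{L1}
There is a correction $s$ such that, for all $\mu$ and all $j\ge1$,
$$G(s,\mu)\ge c\,2^{-5j}\,\Ex\frac{\1_{\Omega_j}(\xi)}{1+|\xi|}.$$
\end{lemma}

\begin{proof}
Fix a triple $A_1,A_2,A_3$ of level $j$. Let $\varphi_i$ equal $1$ on $A_i$, decrease linearly to $0$ across the adjacent cells, and vanish elsewhere. Then $\ip{f_x}{-\varphi_i'}=\varphi_i(x)$, this value is $0$ on the other two cells of the triple, and $\|\varphi_i'\|^2\le2^{j+1}$. For a large absolute constant $b$ put
$$
N_i=\xi(A_i),\qquad y_i=b+\sum_{k=1}^{N_i}\frac1k,\qquad \Phi(y)=\frac y{|y|^2},\qquad \alpha=\frac{2^{-j}}{12}.
$$
Define $s_A=\alpha\sum_i\Phi_i(y)\varphi_i'$ if $N_1N_2N_3>0$, and $s_A=0$ otherwise. Then $\|s_A\|^2\le6\cdot2^j\alpha^2|y|^{-2}=\frac\alpha2|y|^{-2}$.

Suppose that $N_1N_2N_3>0$, and let $y^{(i)}$ be $y$ with its $i$th coordinate reduced by $1/N_i$. For a point $x\in A_i$ of $\xi$,
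$$
\ip{f_x}{s_A(\xi)-s_A(\xi-\delta_x)}\le-\alpha\big(\Phi_i(y)-\Phi_i(y^{(i)})\big).
$$
This is an equality if $N_i\ge2$. If $N_i=1$, it holds because $s_A(\xi-\delta_x)=0$ and $\Phi_i(y^{(i)})\ge0$. Points outside the triple contribute nothing. Since $\dv\Phi=|y|^{-2}$ in $\R^3$, Taylor's formula gives, for $b$ large enough,
$$
\sum_iN_i\big(\Phi_i(y)-\Phi_i(y^{(i)})\big)=|y|^{-2}+O(|y|^{-3})\ge\tfrac12|y|^{-2}.
$$
If $N_1N_2N_3=0$, all differences $s_A(\xi)-s_A(\xi-\delta_x)$ vanish. By (C),
$$G(s_A,\mu)\ge\tfrac\alpha2\,\Ex\,|y|^{-2}\1\{N_1N_2N_3>0\}.$$
We have $|y|^2\le C(1+|\xi|)$, and there are at most $2^{3j}$ triples of level $j$. By concavity, $s=\sum_{j\ge1}2^{-4j}\sum_{A\text{ of level }j}s_A$ has the required property.
\end{proof}

\subsection{Comparison of two corrections}

The next lemma treats its two corrections differently. The comparison with $v_0$ is almost exact and holds for all $\mu$. The comparison with $v_1$ carries the price.

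\begin{lemma}\label{L2}
Let $n$ exceed an absolute constant, and let $1\le K\le\sqrt n$ be an integer. There is a measure $\pi_K$ on smooth functions $p:[0,1]\to(0,1]$, with total mass in $[1-n^{-2},1]$, such that
\begin{equation}\label{smooth}
\|\ln p\|_{C^r}\le C_r\ell^{-4}\quad\pi_K\text{-a.e.,}\qquad\text{whenever } r\ge\tfrac12 \text{ and } K^{2r+1}\le n .
\end{equation}
Moreover, for any corrections $v_0,v_1$ with $\|v_i\|\le B_i\le n^2$ there is a correction $v$ with $\|v\|^2\le B_0^2+B_1^2$ and
\begin{align}
G_z(v,\mu)&\ge\int G_z(v_0,p\mu)\,\pi_K(\d p)-n^{-11}&&\text{for all $\mu$ and all }\|z\|\le4,\label{safe}\\
G(v,\mu)&\ge\int G(v_1,p\mu)\,\pi_K(\d p)-C_L\frac{n\ell^{14}}{K^2}&&\text{if }\mu(\d x)\le Ln\,\d x.\label{oracle}
\end{align}
\end{lemma}

\begin{proof}
\emph{Step 1: a random thinning.} Put $\sigma=\sqrt n\,\ell^6/K\ge\ell^6$. Independently of the data, draw $u\sim{\mathcal N}(0,\sigma^{-2}I_K)$ and set
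$$
w_u=\sum_{l\le K}u_l\frac{\psi_l}{\omega_l},\qquad p_u=\exp(w_u-2\eta).
$$
Let $w_{u,j}$ be the part of the sum with $2^j\le l<2^{j+1}$. It is a trigonometric polynomial of period $4$. Define
$$
N(u)=\max_{j\ge0}2^{j/2}\sup_{\R}|w_{u,j}|,\qquad \chi(u)=\min\big\{1,\,(2-\sigma N(u)/\ell)_+\big\}.
$$
The function $N$ is a norm, and $N(u)\le C|u|$ by the Cauchy--Schwarz inequality. Thus $\chi$ has compact support and $|\nabla\chi|\le C\sigma$.

Each variable $2^{j/2}w_{u,j}(x)$ is centred Gaussian with variance at most $C\sigma^{-2}$. By Bernstein's inequality for trigonometric polynomials, $\sup|w_{u,j}|$ is at most twice the maximum over a grid of $C2^j$ points. Hence $\Pb(\chi<1)\le CKe^{-c\ell^2}$, and for large $n$
\begin{equation}\label{cut}
\Ex\chi\ge1-n^{-2},\qquad \Ex|\nabla\chi|\le n^{-14}.
\end{equation}
On the support of $\chi$ we have $\sup|w_u|\le7\ell/\sigma\le\eta$, so that $p_u\le e^{-\eta}$. There, by Bernstein's inequality again, for $r\ge1/2$,
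$$
\|w_u\|_{C^r}\le C_r\sum_{2^j\le K}2^{j(r-1/2)}\frac\ell\sigma\le C_r\,\ell^{-4}\,\frac{K^{r+1/2}}{\sqrt n}.
$$
Define $\pi_K$ by $\int F\,\d\pi_K=\Ex\,\chi(u)F(p_u)$. It has the stated mass and satisfies \eqref{smooth}.

If $\chi(u)=0$, put $v=0$. Otherwise give the points $x$ of $\xi$ independent uniform marks in $[0,1]$. Let $\xi_u$ consist of the points with mark at most $p_u(x)$, and let $\xi''$ consist of those with mark above $e^{-\eta}$. Given $u$, these are independent Poisson measures with means $p_u\mu$ and $\eta'\mu$, where $\eta'=1-e^{-\eta}\ge\eta/2$.

Let $P$ be the projection on the span of $e_1,\dots,e_K$, which we identify with $\R^K$. Write
$$a_i=Pv_i(\xi_u),\qquad c_i=v_i(\xi_u)-a_i,\qquad i=0,1 .$$
We shall take $v=\chi(u)(\bar a+\bar c)$, with $\bar a$ on the segment $[a_0,a_1]$ and $\bar c$ on the segment $[c_0,c_1]$. This gives the bound on $\|v\|$. By (A), the two components can be studied separately, and the randomization can be averaged out at the end.

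\medskip
\emph{Step 2: low frequencies.} Let $Z_u=\int f_x(\xi_u-p_u\mu)(\d x)$. The law of $\xi_u$ has density
$$\exp\Big(\int\ln p_u\,\d\xi_u-\int(p_u-1)\,\d\mu\Big)$$
with respect to the Poisson law with mean $\mu$. The gradient in $u$ of its logarithm is $PZ_u$. Let $F(u,\xi_u)\in\R^K$ be bounded, uniformly Lipschitz in its first argument, and zero when $\chi(u)=0$. Integration by parts in $u$ against the Gaussian density gives
\begin{equation}\label{ibp}
\Ex\ip{Z}{F}=\Ex\ip{Z_u}{F}=\Ex\big(\sigma^2\ip uF-\dv F\big),
\end{equation}
where the divergence acts on the first argument. The first equality follows from (B). This identity is exact for every $\mu$.

Write $a_1-a_0=\rho e$ with $\rho\ge0$ and a unit vector $e\in\R^K$. Both $\rho$ and $e$ are functions of $\xi_u$ only. Put $t=14\ell\sigma$ and
$$
h(x)=\begin{cases}\sigma \exp\big((x-t)/\sigma\big),&x\le t,\\ x-t+\sigma,&x>t,\end{cases}\qquad y(x)=\min\{\rho,h(x)\}.
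$$
Then $0\le y'\le\min(1,y/\sigma)$ almost everywhere. Define
$$
\bar a=a_0+y(x)e,\qquad\text{where } x=-\ip{\sigma^2u+a_0}{e}.
$$
Let $W_z(a)=-\|a\|^2-2\ip{\sigma^2u+z}{a}$. Since $\dv\bar a=-\sigma^2y'(x)$,
\begin{equation}\label{incr}
W_z(\bar a)+2\dv\bar a=W_z(a_0)+D-2y\ip ze,\qquad D=2xy-y^2-2\sigma^2y'.
\end{equation}
We claim that for almost all real $x$
\begin{equation}\label{D}
D-8y\ge-C\sigma^2n^{-14},\qquad D\ge2x\rho-\rho^2-t^2-2\sigma^2 .
\end{equation}
For the first inequality, note that $D-8y\ge y\,(2x-h(x)-10\sigma)$. This is non-negative if $x\ge6\sigma$. If $x<6\sigma$, it is at least $-h(x)(2|x|+11\sigma)\ge-C\sigma^2\exp(-t/\sigma)$. For the second inequality, write
$$D-(2x\rho-\rho^2)=(x-\rho)^2-(x-y)^2-2\sigma^2y'.$$
If $x<0$ or $y=\rho$, then $|x-y|\le|x-\rho|$. In the remaining case $|x-y|=|x-h(x)|\le t$. This proves \eqref{D}.

Apply \eqref{ibp} to $F=\chi\bar a$ and to $F=\chi a_i$. Using $\chi^2\le\chi$, the bounds $\|\bar a\|,\|a_i\|\le n^2$ and \eqref{cut}, we get
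$$
G_z(\chi\bar a,\mu)\ge\Ex\,\chi\big(W_z(\bar a)+2\dv\bar a\big)-2n^{-12},\qquad
\Ex\,\chi W_z(a_i)\ge\int G_z(Pv_i,p\mu)\,\d\pi_K-2n^{-12}.
$$
Also $W_0(a_1)=W_0(a_0)+2x\rho-\rho^2$ and $\sigma^2\le n\ell^{12}$. So \eqref{incr} and \eqref{D} give, for all $\mu$ and $\|z\|\le4$,
\begin{equation}\label{low}
\begin{aligned}
G_z(\chi\bar a,\mu)&\ge\int G_z(Pv_0,p\mu)\,\d\pi_K-Cn^{-12},\\
G(\chi\bar a,\mu)&\ge\int G(Pv_1,p\mu)\,\d\pi_K-Cn\ell^{14}K^{-2}.
\end{aligned}
\end{equation}

\medskip
\emph{Step 3: high frequencies.} We argue conditionally on $u$. Now write $c_1-c_0=\rho e$, where $\rho\ge0$ and $e$ is a unit vector with $Pe=0$. The function $U(x)=\ip{f_x}{e}$ is determined by $\xi_u$, and
$$|U|\le1,\qquad \int_0^1U^2\,\d x=\sum_{l>K}\frac{\ip e{e_l}^2}{\omega_l^2}\le K^{-2}.$$
With $\alpha=K/(2\sqrt n)\le1/2$, estimate $\int U\d\mu$ by
$$
\hat m=\frac1{\alpha\eta'}\Big(\int\ln(1+\alpha U)\,\d\xi''-14\ell\Big),\qquad\text{and put }\ \delta=\hat m-\int U\,\d\mu .
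$$
The exponential formula for the Poisson measure $\xi''$ gives $\Ex\exp(\alpha\eta'\delta)=n^{-14}$. Since $x_+^2\le2\exp(x)$, for every $\mu$
\begin{equation}\label{dplus}
\Ex\,\delta_+^2\le2(\alpha\eta')^{-2}n^{-14}\le Cn^{-12}.
\end{equation}
If $\mu(\d x)\le Ln\,\d x$, then $\int U^2\d\mu\le Ln/K^2$. For $|x|\le1/2$ we have $|\ln(1+x)-x|\le x^2$ and $|\ln(1+x)|\le2|x|$. Bounding the bias and the variance of $\hat m$ given $\xi_u$, we obtain in this case
\begin{equation}\label{dsq}
\Ex\,\delta^2\le\Big(\frac{\alpha Ln}{K^2}+\frac{14\ell}{\alpha\eta'}\Big)^2+\frac{4Ln}{\eta'K^2}\le C_L\frac{n\ell^{10}}{K^2}.
\end{equation}

Let $y$ be the point of $[0,\rho]$ nearest to the statistic $\hat b=\hat m-\ip{n\hat\Lambda_n+c_0}{e}-4$, and put $\bar c=c_0+ye$. Let $b_z=-\ip{Z+z+c_0}{e}$. As a function of $\theta\in[0,\rho]$, the loss $\|Z+z+c_0+\theta e\|^2$ equals $(b_z-\theta)^2$ plus a constant. The projection inequality $(\hat b-y)(\theta-y)\le0$ gives
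$$
(b_z-y)^2-(b_z-\theta)^2\le2(\hat b-b_z)(y-\theta)-(y-\theta)^2 .
$$
Here $\hat b-b_z=\delta-4+\ip ze\le\delta$. The right-hand side is therefore at most $\delta_+^2$ for $\theta=0$. It is at most $(\delta-4)^2$ for $\theta=\rho$, $z=0$.

Given $u$, the value of $G_z$ for $c_i$ is $G_z(v_i-Pv_i,p_u\mu)$, by (B). By concavity, the value for $\chi\bar c$ is at least $\chi$ times the value for $\bar c$. Averaging over $u$ and using \eqref{dplus} and \eqref{dsq}, we get
\begin{align*}
G_z(\chi\bar c,\mu)&\ge\int G_z(v_0-Pv_0,p\mu)\,\d\pi_K-Cn^{-12},\\
G(\chi\bar c,\mu)&\ge\int G(v_1-Pv_1,p\mu)\,\d\pi_K-C_Ln\ell^{10}K^{-2},
\end{align*}
under the conditions of \eqref{safe} and \eqref{oracle} respectively. Adding \eqref{low} finishes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{T1}}\label{S43}

If $\Lambda$ is continuous and non-zero, some $\Omega_j$ has positive probability, so the gain in Lemma~\ref{L1} is strictly positive. For $n$ below a large absolute constant take $\Lambda_n^*=\hat\Lambda_n+s/n$. From now on $n$ is above this constant.

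\medskip
\emph{The construction.} Project $n(\bar\Lambda_n^{(i)}-\hat\Lambda_n)$ on the ball of radius $n$, and let $g_i$ be the conditional expectation of the result given $\xi$. The projection does not increase the distance to $-Z$ if $\|Z\|\le n$. Otherwise the new distance is at most $2\|Z\|$. Since $\Ex\|Z\|^4\le|\mu|+3|\mu|^2$,
\begin{equation}\label{trunc}
G(g_i,\mu)\ge n^2\Delta_n(\bar\Lambda_n^{(i)},\lambda)-4n^{-2}\Ex\|Z\|^4\ge n^2\Delta_n(\bar\Lambda_n^{(i)},\lambda)-C_L\qquad\text{for }\lambda\le L .
\end{equation}

List all pairs $(K,i)$, with $K\le\sqrt n$ a power of two and $i\le\ell$, as $(K_1,i_1),\dots,(K_J,i_J)$, in an order for which
$$K_1\ge K_2\ge\dots\ge K_J .$$
Here $J\le\ell^2$. Start from $v^{(0)}=0$. Let $v^{(k)}$ be given by Lemma~\ref{L2} with $K=K_k$, $v_0=v^{(k-1)}$ and $v_1=g_{i_k}$. The lemma applies at each step because $\|v^{(k)}\|^2\le kn^2\le n^4$. Put $v=v^{(J)}$. Induction with \eqref{safe} gives
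\begin{equation}\label{almost}
G_z(v,\mu)\ge-\ell^2n^{-11}\qquad\text{for all $\mu$ and all }\|z\|\le4 .
\end{equation}

Let $\xi^\circ$ be obtained by keeping each point of $\xi$ with probability $\eta$, and let $Z^\circ=\int f_x(\xi^\circ-\eta\mu)(\d x)$. Choose $j$ with $n\le2^j<2n$ and set
$$
\kappa(\xi^\circ)=\1_{\Omega_j}(\xi^\circ)\,\frac{n^4}{n^4+|\xi^\circ|},\qquad \tilde v=\kappa(\xi^\circ)\,v(\xi-\xi^\circ),\qquad
v^*=\frac1n\,s(\xi^\circ)+\Big(1-\frac1n\Big)\tilde v .
$$
The estimator is
$$\Lambda_n^*=\hat\Lambda_n+\frac1n\,\Ex(v^*\mid\xi).$$
By (A) and (B),
\begin{equation}\label{sum}
n^2\Delta_n(\Lambda_n^*,\Lambda)\ge\frac1n\,G(s,\eta\mu)+\Big(1-\frac1n\Big)G(\tilde v,\mu).
\end{equation}
If $\Ex\kappa=0$, the last term vanishes. Otherwise the independence of $\xi^\circ$ and $\xi-\xi^\circ$, together with $\kappa^2\le\kappa$, gives
\begin{equation}\label{switch}
G(\tilde v,\mu)\ge(\Ex\kappa)\,G_z\big(v,(1-\eta)\mu\big),\qquad z=\frac{\Ex\,\kappa Z^\circ}{\Ex\kappa}.
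\end{equation}

\medskip
\emph{Proof of (i).} A configuration in $\Omega_j$ has at most three points whose removal takes it out of $\Omega_j$. The removal of any other point changes $\kappa$ by $\kappa/(n^4+|\xi^\circ|-1)$. A configuration outside $\Omega_j$ stays outside when a point is removed. Hence
$$\sum_{x\in\xi^\circ}|\kappa(\xi^\circ)-\kappa(\xi^\circ-\delta_x)|\le4\kappa(\xi^\circ),$$
and (C) shows that $\|z\|\le4$ in \eqref{switch}. By Lemma~\ref{L1}, $\Ex\kappa\le Cn^9G(s,\eta\mu)$. Now \eqref{almost}--\eqref{switch} give, for every $\Lambda$,
$$
n^2\Delta_n(\Lambda_n^*,\Lambda)\ge\Big(\frac1n-\frac{C\ell^2}{n^2}\Big)G(s,\eta\mu)\ge\frac1{2n}\,G(s,\eta\mu).
$$
This proves (i), including the strict inequality.

\medskip
\emph{Proof of (ii).} Fix $i,r,L$, let $n$ be large and $\lambda\le L$, and put
$$g=n^2\inf_{\lambda'\in V_n^r(\lambda)}\Delta_n(\bar\Lambda_n^{(i)},\lambda').$$
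Since $\lambda\in V_n^r(\lambda)$, we have $g\le|\mu|\le Ln$. If $g\le\ell^{14}$, then \eqref{main} follows from (i), because $n^2\varepsilon_n(r)\ge1$. So assume that $|\mu|\ge g>\ell^{14}$.

Let $K$ be the largest power of two not exceeding $n^{1/(2r+1)}$, and let $k$ be the position of $(K,i)$ in the list. Use \eqref{safe} at the steps $J,\dots,k+1$ and \eqref{oracle} at step $k$. This yields
$$
G\big(v,(1-\eta)\mu\big)\ge\int G\big(g_i,(1-\eta)p_k\cdots p_J\,\mu\big)\prod_{k'=k}^J\pi_{K_{k'}}(\d p_{k'})-C_L\frac{n\ell^{14}}{K^2}.
$$
By the ordering of the list, $K_{k'}\le K$ for $k'\ge k$. So \eqref{smooth} applies to every factor, and
$$\big\|\ln\big((1-\eta)p_k\cdots p_J\big)\big\|_{C^r}\le C_r\ell^{-2}\le\ell^{-1}.$$
The thinned intensities thus lie in $V_n^r(\lambda)$ and are bounded by $L$. By \eqref{trunc} the integrand is at least $g-C_L$. The product measure has mass at least $1-\ell^2n^{-2}$. Therefore
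\begin{equation}\label{keep}
G\big(v,(1-\eta)\mu\big)\ge g-C_L\,n^2\varepsilon_n(r)\,\ell^{14}.
\end{equation}

It remains to check that the factor $\kappa$ costs little. Cut $(0,1]$ into six consecutive intervals of equal $\mu$-mass. Each has length at least $\ell^{14}/(6Ln)\ge3\cdot2^{-j}$. If $\xi^\circ$ has points in the first, third and fifth interval, then $\xi^\circ\in\Omega_j$. Hence $\Pb(\xi^\circ\notin\Omega_j)\le3\exp(-\ell^{10}/6)$, and $\Ex(1-\kappa)^2\le C_Ln^{-6}$. It follows that
$$\|\Ex\,\kappa Z^\circ\|=\|\Ex(1-\kappa)Z^\circ\|\le C_Ln^{-5/2}.$$
Since $\|v\|\le n^2$ and all values of $G$ involved are at most $Ln$, \eqref{sum} and \eqref{switch} give
$$n^2\Delta_n(\Lambda_n^*,\lambda)\ge G\big(v,(1-\eta)\mu\big)-C_L .$$
Together with \eqref{keep} this proves \eqref{main}. \qed

\subsection{Proof of the Proposition}

Put $K=n^{1/(2r+1)}$ and $\nu=n/K=K^{2r}$. We use intensities vanishing outside $I=(1-1/K,1]$, and map $I$ affinely onto $(0,1]$. This gives the original problem with $\nu$ in place of $n$ and with mean functions multiplied by $K$. The original loss on $I$ equals $\varepsilon_n(r)$ times the \emph{normalized loss} $\nu\|\cdot\|^2$ of the new problem. We work in the new variable. A loss outside $I$ can only increase the risk of $\Lambda_n^*$.

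Let $q_0,q_1,\dots$ be the orthonormal Legendre polynomials on $[0,1]$. Put
$$Q_j(t)=\int_0^tq_j,\qquad k=\lfloor r\rfloor,\qquad H=\sum_{j\le k}\|Q_j\|^2 .$$
Consider the intensities and the estimator
$$
\lambda_a=1+\nu^{-1/2}\sum_{j\le k}a_jq_j\quad(|a|\le A),\qquad \bar\Lambda_n=\frac1\nu\sum_{j\le k}Q_j\int q_j\,\d\xi ,
$$
where $\bar\Lambda_n$ is taken to be zero outside $I$.

If $\|w\|_{C^r}\le1/\ell$ in the original variable, then on $I$ the function $e^w$ is within $O(K^{-r}/\ell)=o(\nu^{-1/2})$ of a polynomial of degree at most $k$. The same is true of
$$\lambda_ae^w=e^w+(\lambda_a-1)+(\lambda_a-1)(e^w-1).$$
Also $\lambda_ae^w\to1$ uniformly. So for fixed $A$, uniformly in $a$ and $w$, the normalized risk at $\lambda_ae^w$ tends to $H$ for $\bar\Lambda_n$ and to $1/2$ for $\hat\Lambda_n$.

Suppose that the assertion fails, for some $c>0$, along a sequence of dominating estimators $\Lambda_n^*$. Then the normalized risk of $\Lambda_n^*$ at $\lambda_a$ is at most $H+c+o(1)$, uniformly in $|a|\le A$.

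Let $E$ be the span of $Q_0,\dots,Q_k$. It contains the mean functions of all $\lambda_a$. The Fisher information matrix for $a$ tends to the identity. Apply (D) in orthonormal coordinates that diagonalize the Gram matrix of $Q_0,\dots,Q_k$. For $A$ and $n$ large, this shows that the projection of $\Lambda_n^*$ on $E$ has normalized risk at least $H-c$ at some $a=a_n$. Let $e$ be a unit vector orthogonal to $E$ with $\ip{Q_{k+1}}e>0$. By Pythagoras' theorem,
$$\nu\,\Ex_{\lambda_{a_n}}\ip{\Lambda_n^*}{e}^2\le3c .$$

Now take $\lambda'=\lambda_{a_n}+B\nu^{-1/2}q_{k+1}$, where $B=2/\ip{Q_{k+1}}e$. Its mean function has coordinate $2\nu^{-1/2}$ along $e$. Its likelihood ratio with respect to $\lambda_{a_n}$ has second moment $\exp\big(B^2\int q_{k+1}^2/\lambda_{a_n}\big)\le\exp(2B^2)$. By the Cauchy--Schwarz inequality,
$$\sqrt\nu\,\big|\Ex_{\lambda'}\ip{\Lambda_n^*}e\big|\le\sqrt{3c}\,\exp(B^2).$$
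For $c=\frac13\exp(-2B^2)$ the normalized squared bias of $\Lambda_n^*$ at $\lambda'$ is therefore at least $1$. The normalized risk of $\hat\Lambda_n$ there tends to $1/2$. This contradicts domination. \qed

\subsection{Proof of Theorem~\ref{T2}}

The calculations for Sobolev classes follow the scheme of \cite{P,GL,G}, with a modification near the endpoints.

\medskip
\emph{Kernel estimators.} For a smooth function $Q$ supported in $[-A,A]$ and a bandwidth $b$ put
$$
\bar\Lambda_n(t)=\hat\Lambda_n(t)-\1_{[Ab,1-Ab]}(t)\int Q\Big(\frac{t-x}b\Big)\d\hat\Lambda_n(x),\qquad \gamma(Q)=2\int_0^\infty Q-\int_\R Q^2 .
$$
The covariance formula for Poisson integrals gives, uniformly over intensities with a common bound,
\begin{equation}\label{kernel}
\Delta_n(\bar\Lambda_n,\lambda)=\frac bn\big(\gamma(Q)\Lambda(1)+O(b)\big)-\int_{Ab}^{1-Ab}\Big(\int Q\Big(\frac{t-x}b\Big)\lambda(x)\,\d x\Big)^2\d t .
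\end{equation}
Let $Q=M^{(m-1)}$, with $M$ smooth and supported in $[-A,A]$. Integration by parts and Plancherel's theorem bound the last integral by $b^{2m}\sup|\widehat M|^2\,\|\Lambda^{(m)}\|^2$.

To choose $M$, take a smooth even function $q$, compactly supported in $\R\setminus\{0\}$, with $0\le q(\omega)\le\min(|\omega|^m,1)$. The formula $\widehat M(\omega)=q(\omega)/({\rm i}\omega)^m$ defines a real Schwartz function with
$$|\widehat M|\le1,\qquad \gamma(M^{(m-1)})=\frac1{2\pi}\int_\R\frac{2q-q^2}{\omega^2}\,\d\omega .$$
Let $q$ increase to $\min(|\omega|^m,1)$ and cut $M$ off smoothly far from the origin. We obtain compactly supported functions $M_{m,k}$ such that, as $k\to\infty$,
$$
\varlimsup\ \sup|\widehat M_{m,k}|\le1,\qquad\gamma\big(M_{m,k}^{(m-1)}\big)\to\gamma_m=\frac{2m^2}{\pi(m-1)(2m-1)}.
$$
Direct maximization gives
\begin{equation}\label{max}
\max_{\theta>0}\big(\gamma_mS\theta-R\theta^{2m}\big)=\Pi_m(R,S).
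\end{equation}

\medskip
\emph{The estimator.} Apply Theorem~\ref{T1} to the following countable family. It contains the kernel estimators with $Q=M_{m,k}^{(m-1)}$ and $b=\theta n^{-1/(2m-1)}$, for all $m,k$ and all rational $\theta>0$. For each non-empty class $\B(R,S)$ with rational $R,S$, it also contains estimators whose gain on the class is at least $\Gamma_n(\B(R,S))-n^{-2}$.

\medskip
\emph{Attainment of $\Pi_m$.} Take $r=m-1$. The class $\F_m(R,S,L)$ is bounded in the Sobolev space $H^{m-1}$. By Leibniz' rule, for each small $\epsilon>0$ and large $n$, the neighbourhoods $V_n^r$ of its members lie in $\F_m(R+\epsilon,S-\epsilon,2L)$. Moreover $\varepsilon_n(r)\ell^{14}=o(n^{-2m/(2m-1)})$. Thus \eqref{main}, \eqref{kernel} and \eqref{max} yield
$$\varliminf_{n\to\infty}\ n^{\frac{2m}{2m-1}}\inf_{\lambda\in\F_m(R,S,L)}\Delta_n(\Lambda_n^*,\lambda)\ge\Pi_m(R,S).$$
For part (i) it remains to prove the matching upper bound for the minimax gain on the smaller class $\F_m^{per}(R,S,L)$.

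\medskip
\emph{The bound for all estimators.} Fix $S_1\in(S,L)$, $R_1\in(0,R)$ and $\epsilon>0$. Define
$$
b^{2m-1}=\frac{S_1m}{\pi nR_1(m-1)(2m-1)},\qquad h=\frac b\ell,\qquad x_l=\min\Big\{\big((b\omega_l)^{-m}-1\big)_+,\ \frac1h\Big\}.
$$
Let $u_l=(S_1x_l/n)^{1/2}\zeta_l$. Here the $\zeta_l$ are independent, with a common smooth, symmetric, compactly supported density of variance $1$ and Fisher information at most $1+\epsilon$. Take a smooth function $0\le\varphi\le1$ that vanishes near $0$ and $1$, equals $1$ on $[h,1-h]$, and satisfies $|\varphi^{(j)}|\le C_jh^{-j}$. The prior is the law of
$$\lambda_u=S_1+\varphi Y,\qquad Y=\sum_lu_l\psi_l .$$
Since $1/n\asymp b^{2m-1}$ and $\sum_l x_l\le Cb^{-1}h^{-1+1/m}$,
$$
\sup|Y|\le C\ell\, b^{(m-1)/2}\to0,\qquad \Sigma:=\sum_l\Ex u_l^2\le C\ell\,b^{2m-3+1/m}=o(b).
$$

We check that the prior is concentrated on the class. We have $\|Y^{(m-1)}\|^2=\sum_l\omega_l^{2m-2}u_l^2$. By a Riemann sum, its mean is at most
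$$\frac{S_1b^{1-2m}}{\pi n}\Big(\frac1{m-1}-\frac1{2m-1}+o(1)\Big)=R_1+o(1).$$
It has $O(1/b)$ independent terms of size $O(b)$. By Hoeffding's inequality, any fixed deviation from the mean has probability at most $2\exp(-c/b)$.

The difference $(\varphi Y)^{(m-1)}-\varphi Y^{(m-1)}$ is supported on a set of length $2h$. At each point it is sub-Gaussian with variance factor at most $Ch^{2-2m}\Sigma$. By Minkowski's inequality, its squared norm is $O(h^{3-2m}\Sigma)=O(b^{1/m}\ell^{2m})$ in $L_k(\Pb)$ for every fixed $k$. Consequently
\begin{equation}\label{out}
\Pb\big(\lambda_u\notin\F_m^{per}(R,S,L)\big)=O(n^{-2}).
\end{equation}

For $x_l>0$ apply (D) to $\vartheta=\ip{\Lambda}{e_l}=\omega_l^{-1}\int\psi_l\lambda_u$. We have $\partial_l\vartheta\ge(1-4h)/\omega_l$. Since $\Ex Y=0$, we also have $\Ex\lambda_u^{-1}\le(1+C\Sigma)/S_1$. The Bayes risk for this coefficient is therefore at least
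$$
(1-o(b))\,\frac{S_1}{n\omega_l^2}\cdot\frac{x_l}{x_l+1+\epsilon},
$$
uniformly in $l$. The Bayes risk of $\hat\Lambda_n$ is $S_1/(2n)=(S_1/n)\sum_l\omega_l^{-2}$. Further, $(1+x_l)^{-1}\le\min\{(b\omega_l)^m,1\}+h$. So the average gain of any estimator is at most
\begin{align*}
(1+\epsilon)\frac{S_1}n\sum_l\frac{\min\{(b\omega_l)^m,1\}}{\omega_l^2}+o\Big(\frac bn\Big)
&=(1+\epsilon+o(1))\frac{S_1b\,m}{\pi n(m-1)}\\
&=(1+\epsilon+o(1))\,\Pi_m(R_1,S_1)\,n^{-\frac{2m}{2m-1}}.
\end{align*}
We may assume that the estimator has been projected on the ball of radius $L$. Its gain is then at least $-4L^2$ on the support of the prior. By \eqref{out}, the same bound holds for $\Gamma_n(\F_m^{per}(R,S,L))$. Letting $\epsilon\to0$, $R_1\to R$ and $S_1\to S$ completes the proof of (i).

\medskip
\emph{Besov classes.} We use the following standard facts \cite{Tr}. The space $\B=B^\beta_{p,q}[0,1]$ with $\beta>1/p$ is embedded in $L_\infty$. It is embedded in $H^{\beta'}$ for $\beta'<\beta-(1/p-1/2)_+$, hence in $H^{\beta/2}$, and the latter space has a bounded extension operator to $\R$. Finally, $\|g\lambda\|_\B\le C\|g\|_{C^r}\|\lambda\|_\B$ for $r>\beta$.

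Use \eqref{kernel} with one of the kernels above for which $m-1\ge\beta/2$ and $\gamma(Q)>0$. Then $|\widehat Q(\omega)|\le C|\omega|^{\beta/2}$, so the last integral in \eqref{kernel} is $O(b^{2+\beta})$ on $\B(R',S')$. Taking for $b$ a small multiple of $n^{-1/(\beta+1)}$, we get
$$\Gamma_n(\B(R',S'))\ge c\,n^{-1-\frac1{\beta+1}}.$$
Choose $r$ with $\max(\beta,\frac12)<r<\beta+\frac12$. Then $\varepsilon_n(r)\ell^{14}=o\big(\Gamma_n(\B(R',S'))\big)$.

Take rational $R''\in(R,R')$ and $S''\in(S',S)$. By the multiplier inequality, $V_n^r(\lambda)\subset\B(R'',S'')$ for all $\lambda\in\B(R,S)$ when $n$ is large. Now \eqref{main} gives
$$
\inf_{\lambda\in\B(R,S)}\Delta_n(\Lambda_n^*,\lambda)\ge\Gamma_n(\B(R'',S''))-C\varepsilon_n(r)\ell^{14}\ge(1-o(1))\,\Gamma_n(\B(R',S')),
$$
which proves (ii). \qed

\end{document}
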